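# Predicting Fictitious Play in $2\times n$ Games

Claude

*Autonomous unpublished manuscript*

**Abstract** Berger proved that fictitious play approaches equilibrium in every nondegenerate $2\times n$ game. We establish two limits to this theorem for the discrete time process with lexicographic tie-breaking. First, for nondegenerate $2\times n$ games with payoffs written in binary, it is PSPACE-complete to decide whether the process converges from given pure initial beliefs to a given strict equilibrium. Hardness holds for a fixed $n$, and for processes in which no tie ever occurs. Second, if degenerate games are admitted, it is undecidable, again for a fixed $n$, whether the process approaches equilibrium from all initial beliefs.

*Journal of Economic Literature* classification numbers: C63, C72, D83.

**Key words** Fictitious Play, Equilibrium Selection, Computational Complexity, Undecidability.

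## 1 Introduction

In the *fictitious play process* (FP) of Brown (1951), two players meet repeatedly, and each chooses a best response to the empirical distribution of the other's past choices. Beliefs approach the set of Nash equilibria in zero-sum games (Robinson, 1951), but need not do so in $3\times3$ games (Shapley, 1964). In $2\times2$ games they do so under a suitable tie-breaking rule (Miyasawa, 1961), and some such rule is needed if the game is degenerate (Monderer and Sela, 1996).

Berger (2005) proved that every FP approaches equilibrium in every nondegenerate $2\times n$ game. He projects the continuous time process to a plane, where paths cannot cross, and rules out limit cycles. Liang et al. (2026) give another proof under stronger assumptions and describe the basins of attraction in continuous time. This simple picture suggests two improvements. One would like a rule telling which equilibrium the players reach. One would also like to fix a tie-breaking rule, as Miyasawa did, and replace nondegeneracy by a necessary and sufficient condition for convergence.

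We show that both aims meet computational barriers in discrete time. Let ties be broken in favor of the strategy with the smallest number. Then deciding whether FP converges from pure initial beliefs to a given strict equilibrium of a nondegenerate $2\times n$ game, with payoffs in binary, is PSPACE-complete (Theorem 1). The lower bound needs only a fixed $n$ and involves no ties, so it holds for every tie-breaking rule. Among all $2\times n$ games, whether the process approaches equilibrium from all initial beliefs is undecidable (Theorem 2). This second construction does rely on the tie-breaking rule.

The closest lower bound we know of is due to Brandt et al. (2013). They show that in nondegenerate $2\times n$ games exponentially many rounds may pass before an equilibrium strategy is played. This leaves open whether the outcome can be found quickly by other means. Hardness results for other procedures use games in which both players have more than two strategies. Goldberg et al. (2013) prove PSPACE-completeness for the Lemke–Howson algorithm and the tracing procedure, and Andrade et al. (2022) show that the replicator dynamics is Turing complete. Hirota (2026) obtains noncomputable basin probabilities for the replicator dynamics, but gives an algorithm when one player has at most two strategies.

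Both our constructions work in Berger's plane. A continuous path must enter every best response region that lies in its way. A discrete path can jump over a thin region, and whether it does so depends on arithmetic properties of the history. For Theorem 1 we use this to make FP iterate a piecewise affine map of the integers. For Theorem 2 we shrink the regions to lines. These test divisibility, and FP runs a program in Conway's (1987) language FRACTRAN.

Section 2 fixes notation and describes the games we use. Section 3 treats nondegenerate games, and Section 4 degenerate ones.

## 2 Fictitious Play

### 2.1 Notation

Player 1 chooses a *row* $i\in\{1,2\}$ and player 2 a *column* $j\in\{1,\dots,n\}$. Their payoffs are $a_{ij}$ and $b_{ji}$. We call $a_j=a_{1j}-a_{2j}$ the *weight* of column $j$. As in Berger's preprint, the game is *nondegenerate* if no weight is zero and, for each $i$, the numbers $b_{1i},\dots,b_{ni}$ are distinct. A *strict equilibrium* is a pair of pure strategies, each of which is the unique best response to the other.

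### 2.2 Discrete Fictitious Play

An FP starts from a pair of mixed strategies $(\mathbf p(1),\mathbf q(1))$, the *initial beliefs*. In round $t=1,2,\dots$ the players choose pure best responses $i(t)$ to $\mathbf q(t)$ and $j(t)$ to $\mathbf p(t)$, and

$$\mathbf p(t+1)=\frac{t\,\mathbf p(t)+\mathbf e_{i(t)}}{t+1},\qquad \mathbf q(t+1)=\frac{t\,\mathbf q(t)+\mathbf e_{j(t)}}{t+1},$$

where $\mathbf e_i$ denotes a unit vector. The process is *lexicographic* (an LFP) if both players always choose the best response with the smallest number. It *approaches equilibrium* if all its limit points are Nash equilibria. If a strict equilibrium is played in some round, its strategies are the unique best responses in all later rounds. Hence an FP converges to a strict equilibrium if and only if it plays it at some time.

We use the coordinates

$$P(t)=(P_1(t),P_2(t))=t\,\mathbf p(t),\qquad x(t)=P_1(t)/t,\qquad Y(t)=t\sum_j a_jq_j(t).$$

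The point $(x,Y/t)$ is Berger's projection. Player 2's choice depends only on $x$. In an LFP, $P_1$ grows by one if $Y\ge0$, and $P_2$ grows by one otherwise. In both cases $Y(t+1)=Y(t)+a_{j(t)}$.

### 2.3 Interval Games

Take rational *nodes* $0=\xi_0<\xi_1<\dots<\xi_k=1$. The columns of an *interval game* are all the intervals $[\xi_{l-1},\xi_l]$, and possibly some of the single points $[\xi_l,\xi_l]$. For a column $j=[\xi,\xi']$ we choose any rational weight $a_j$ and set

$$a_{1j}=a_j,\qquad a_{2j}=0,\qquad b_{j1}=1-(1-\xi)(1-\xi'),\qquad b_{j2}=-\xi\xi'.$$

Against the belief $x$ this column earns $x^2-(x-\xi)(x-\xi')$. Therefore *the best responses to $x$ are exactly the columns containing $x$*.

If there are no single points, then from left to right $b_{j1}$ strictly increases and $b_{j2}$ strictly decreases. The game is then nondegenerate, provided no weight is zero. Multiplying by a common denominator makes all payoffs integers without affecting FP.

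## 3 FP in Nondegenerate $2\times n$ Games

**Theorem 1** *The following problem is PSPACE-complete. Given a nondegenerate $2\times n$ game with integer payoffs in binary, pure initial beliefs, and a strict equilibrium, decide whether the LFP converges to this equilibrium. There is a fixed $n$ for which the problem is PSPACE-hard, even on instances where all best responses along the process are unique and the process converges to one of two strict equilibria.*

### 3.1 The Lower Bound

Fix a PSPACE-complete language. We encode it in a map of the integers, simulate this map by an auxiliary process, and realize that process as an FP.

The first step is the usual positional encoding of a machine. Compare Moore (1990), and Ben-Amram (2015) for PSPACE-completeness of problems about piecewise affine integer maps. We need the following form.

**Lemma 1** *There are constants $\beta\ge2$ and $k$, both integers, such that from an input word one can compute in polynomial time integers $Z$ and $z_0$, disjoint integer intervals $I_1,\dots,I_k\subseteq[1,Z]$, some of them marked as accepting or rejecting, and integers $0\le c_j\le\beta Z$, with the following property. The rule*

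$$z_{r+1}=c_j-\beta z_r\qquad\text{if }z_r\in I_j\tag{1}$$

*defines an infinite sequence. This sequence visits a marked interval, and the first one it visits is accepting if and only if the word belongs to the language.*

*Proof* Take a deterministic one-tape machine deciding the language in polynomial space. Write its configurations as words of a common polynomial length $\ell\ge3$ over a fixed alphabet $\{0,\dots,\kappa-1\}$. A letter records a tape symbol and, if the head is on that cell, the state. We keep the first and last cells blank and unvisited, and let the halting configuration repeat forever.

Concatenate the successive configurations to a sequence $w_0w_1w_2\cdots$. The next content of a cell is determined by that cell and its two neighbors. Hence $w_{r+\ell+1}=g(w_r,w_{r+1},w_{r+2})$ for a fixed function $g$ from triples of letters to letters. Put $\beta=4\kappa$, $Z=2\beta^{\ell+1}$ and

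$$z_r=\beta^{\ell+1}+\sum_{i=0}^{\ell}w_{r+i}(-\beta)^{\ell-i}.$$

For a triple $j=(w,w',w'')$, let $I_j$ consist of the integers within $\beta^{\ell-2}/4$ of

$$\beta^{\ell+1}+(-\beta)^{\ell-2}(w\beta^2-w'\beta+w'').$$

These $k=\kappa^3$ intervals are disjoint and lie in $[1,Z]$. The terms with $i\ge3$ contribute less than $\beta^{\ell-2}/4$ in absolute value to $z_r$. So $z_r\in I_j$ for $j=(w_r,w_{r+1},w_{r+2})$, and (1) holds with

$$c_j=(\beta+1)\beta^{\ell+1}-w(-\beta)^{\ell+1}+g(w,w',w'')\in[0,\beta Z].$$

Mark $I_j$ as accepting or rejecting if the letter $w$ carries the corresponding halting state. □

No value repeats before the first visit to a marked interval, so this visit has index $r<Z$. Now put

$$L=2\beta Z+1,\qquad \alpha=\beta L+1,\qquad U=\beta L^2.$$

Every integer can be written uniquely as $u=hL+\varphi$ with $|\varphi|\le\beta Z$. We call $h$ its *level* and $\varphi$ its *phase*. We define $k+1$ integer intervals, called *blocks*, and give each a weight.

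- The *wall* is $[-\beta Z,U]$. Its weight is $-1$.
- The *gate* $G_j$ consists of the integers of level $-\beta(L-c_j)$ with phase in $[\beta\min I_j,\beta\max I_j]$. Its weight is $(\beta+1)c_j+1$ if $I_j$ is unmarked, $(\beta+2)L$ if $I_j$ is accepting, and $-L$ if $I_j$ is rejecting.

The blocks lie in $[-U,U]$, and no two overlap or are adjacent. Integers outside the blocks have weight $0$.

The *auxiliary process* has states $(u,Y)\in\mathbb Z\times(\mathbb Z+\frac12)$. In one step, $u$ moves to $u+\alpha$ if $Y>0$ and to $u-L$ if $Y<0$. Simultaneously, the weight of the old $u$ is added to $Y$. A number $z$ is represented by the state

$$S(z)=\bigl(-z,\ (\beta+1)z-\tfrac12\bigr).$$

**Lemma 2** *(i) For integers $1\le z\le Z$ and $i\ge1$, the point $-z-i\alpha$ lies in no block.*

*(ii) Let $z_r\in I_j$. Within $4\beta L$ steps, the auxiliary process leads from $S(z_r)$ to*

- *$S(z_{r+1})$, if $I_j$ is unmarked;*
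- *a state with $u>U$ and $Y>0$, if $I_j$ is accepting;*
- *a state with $u<-U$ and $Y<-L$, if $I_j$ is rejecting.*

*Proof* (i) The point lies below the wall, and for $i\ge L$ it lies below $-U$. For $i<L$, its residue modulo $\beta L$ is $\beta L-z-i>L-Z>\beta Z$. Every point of a gate has a residue in $[\beta,\beta Z]$.

(ii) Write $z=z_r$, $m=(\beta+1)z$ and $e=L-c_j$. Then $m<L$ and $1\le e\le L$.

The process starts in the wall with $Y=m-\frac12$. Each of the first $m$ steps raises the level by $\beta$ and the phase by $1$, and lowers $Y$ by $1$. The process is then at level $\beta m$ and phase $\beta z$, still in the wall, with $Y=-\frac12$.

It now descends one level per step at constant phase. After $\beta m+1$ steps it has left the wall, with $Y=-\beta m-\frac32$. The only gate containing the phase $\beta z$ is $G_j$, which it meets at level $-\beta e$. One step later it has collected the weight of $G_j$, and

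$$u=-(\beta e+1)L+\beta z=-z_{r+1}-e\alpha .$$

If $I_j$ is unmarked, then now

$$Y=(\beta+1)c_j+1-\beta(\beta+1)z-\tfrac32=(\beta+1)z_{r+1}-\tfrac12>0 .$$

By (i), $e$ further steps lead to $S(z_{r+1})$. The total is $(\beta+1)(m+e)+1\le2(\beta+1)L$ steps.

If $I_j$ is accepting, the process reaches $u=-z_{r+1}$ in the same way, but with $Y>2L$. It passes the wall in at most $L$ more steps, and $Y$ stays positive.

If $I_j$ is rejecting, then $Y<-L$ and the descent meets no further block. The process is at level $-\beta L-1$ after $m+\beta m+\beta L+1$ steps in all. □

We now construct the game. Put

$$\Theta=4\beta LZ,\qquad K=(2U+1)\Theta,\qquad N=K\alpha-\beta z_0,\qquad T=N+KL-z_0,$$

so that $K<N<T$. Let $v(x)=(\alpha+L)x-L$, and along an FP define

$$u(t)=t\,v(x(t))=\alpha P_1(t)-LP_2(t).$$

For pure initial beliefs this is an integer. Row 1 raises it by $\alpha$, and row 2 lowers it by $L$. Consider the interval game with the following columns.

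- For each block $[u_1,u_2]$, there is a column $\{x:\ u_1-\frac12\le Tv(x)\le u_2+\frac12\}$ with the weight of that block.
- The *launching column* is $\{x:\ |x-1/N|\le T^{-4}\}$. Its weight is $(\beta+1)z_0+\frac12$, which is less than $L$.
- The remaining $k+3$ intervals are the *gaps*. For the moment they have weight $0$.

The block columns lie in the *core* $\{x:\ T|v(x)|\le U+\frac12\}$, on which $|v|<1/(2\Theta)$. On the launching column $v<-1$, so it lies to the left of the core. Both lie in $(0,1)$. The number of columns is $n=2k+5$, independently of the input word.

We use two observations. First, let $|t-T|\le\Theta$, and let $\theta\in\mathbb Z+\frac12$ with $|\theta|\le U+\frac12$. Then $|\theta t/T-\theta|<\frac12$, and hence

$$\operatorname{sign}\bigl(Tv(x(t))-\theta\bigr)=\operatorname{sign}\bigl(u(t)-\theta t/T\bigr)=\operatorname{sign}\bigl(u(t)-\theta\bigr)\ne0.\tag{2}$$

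In these rounds, $x(t)$ is in the interior of a block column if $u(t)$ is in the block, and outside that column otherwise.

Second, let $t\le3T^2$. If $x(t)\neq1/N$, then $|x(t)-1/N|\ge1/(tN)>T^{-4}$. So the launching column contains $x(t)$ only if $x(t)=1/N$.

Let the initial beliefs be row 1 and the wall column. Thus $P(1)=(1,0)$ and $Y(1)=-1$. As long as row 2 is played, $x(t)=1/t$ and $u(t)=(\beta+1-t)L+1$. This gives $|v(x(t))|\ge1/(\beta+2)$, so the path jumps over the core. Only gaps are played until round $N$, when the launching column is played. Therefore

$$P(N+1)=(1,N),\qquad Y(N+1)=(\beta+1)z_0-\tfrac12 .$$

Next, as long as row 1 is played,

$$P(t)=(t-N,N),\qquad u(t)=-z_0-(T-t)\alpha .$$

Here $x(t)\ne1/N$, since $N^2/(N-1)$ is not an integer. For $t<T-\Theta$ we have $Tv(x(t))<u(t)<-U-1$, so $x(t)$ is outside the core. For $T-\Theta\le t<T$, no block column contains $x(t)$, by (2) and Lemma 2(i). Hence $(u(T),Y(T))=S(z_0)$.

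By (2), the pair $(u,Y)$ now follows the auxiliary process. The launching column does not interfere, because $u\ge-U-L$, and thus $v>-1$, throughout the steps described in Lemma 2. By time $T+\Theta$, one of the two terminal states of Lemma 2(ii) has been reached.

If the word is accepted, $x$ is then to the right of the core and $Y>0$. Row 1 and the rightmost gap are played forever.

If the word is rejected, $x$ is to the left of the core, $Y<-L$ and $P_1\le2T$. Under row 2, the launching column is played at most once, in round $NP_1\le2T^2$, and $Y$ stays negative. In round $3T^2$ the players choose row 2 and the leftmost gap.

In all rounds $t\le3T^2$ we have $|Y(t)|\ge\frac12$, and player 2's best response is unique. Now give the leftmost gap the weight $-1/(12T^2)$ and the other gaps the weight $1/(12T^2)$. By induction, $Y(t)$ changes by at most $\frac14$ in these rounds, and the play is unchanged.

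The game has become nondegenerate. The two possible choices in round $3T^2$ have become strict equilibria, so no tie occurs afterwards either. The process converges to the equilibrium in row 1 if the word is accepted, and to the one in row 2 otherwise. All payoffs are computable in polynomial time. This proves the hardness assertions of Theorem 1.

The outcome is determined by finitely many strict inequalities. It is therefore the same for all payoffs and initial beliefs sufficiently close to those constructed.

### 3.2 The Upper Bound

To place the problem in PSPACE, we bound the time at which a strict equilibrium can first be played.

**Proposition 1** *Consider a nondegenerate $2\times n$ game with integer payoffs of absolute value at most $M/4$, where $M\ge\max(n,100)$ is an integer. If an LFP with pure initial beliefs converges to a strict equilibrium, then it plays this equilibrium in every round $t\ge M^{70}$.*

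*Proof* Here $Y$ is an integer and $1\le|a_j|\le M$. Call $\xi\in[0,1]$ a *breakpoint* if player 2 has several pure best responses to it. There are fewer than $n$ breakpoints, and each is a fraction in $(0,1)$ with denominator at most $M$. They therefore lie in $[1/M,1-1/M]$ and are at least $M^{-2}$ apart.

Away from the breakpoints, let $a(x)$ be the weight of the best response to $x$. The function $\Phi(x)=\int_0^xa(\xi)\,d\xi$ has Lipschitz constant $M$.

A *run* is a maximal sequence of consecutive rounds with the same row. It is a *right run* for row 1 and a *left run* for row 2. A run occupying rounds $s,\dots,s'-1$ leads from $x(s)$ to $x(s')$ and has *length* $|x(s')-x(s)|$. A run is *late* if it starts in a round $s\ge M^{65}$.

The next estimate says that $x$ moves like a damped particle in the potential $-\Phi$. Hirota (2026) uses a dissipation argument of a related kind for the replicator dynamics.

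**Lemma 3** *Suppose a late run starts in round $s$ and contains round $t-1$. With $d=|x(t)-x(s)|$,*

$$\Phi(x(t))-\Phi(x(s))\ge d^3M^{-2}-M^{-62}.$$

*Proof* We may assume $d>0$. Let $\sigma=1$ for a right run and $\sigma=-1$ for a left run. Let $C\le s$ be the coordinate of $P$ that stays constant. During the run,

$$x(r+1)-x(r)=\sigma\Delta_r,\qquad \Delta_r=\frac{C}{r(r+1)}\le\frac1s .$$

It follows that $t-s\ge ds$. Since $d=C/s-C/t$, we also have $C\ge ds$.

In round $r$, the increment of $\Phi$ is $\sigma\Delta_r(Y(r+1)-Y(r))$, unless a breakpoint lies between $x(r)$, included, and $x(r+1)$, excluded. There are fewer than $n$ such rounds, and each causes an error of at most $2M/s$. Moreover $\sigma Y(s)\le M$, $\sigma Y(t)\ge-M$, and $\sigma Y(r)=|Y(r)|$ within the run. Summation by parts gives

$$\Phi(x(t))-\Phi(x(s))\ge\sum_{r=s+1}^{t-1}|Y(r)|\,(\Delta_{r-1}-\Delta_r)-\frac{2M(n+1)}{s}.\tag{3}$$

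Keep only the first $R=\lceil ds\rceil-1$ terms of the sum. For these, $r\le2s$, so $\Delta_{r-1}-\Delta_r\ge2C/r^3\ge d/(4s^2)$.

Within a run, each column is used in consecutive rounds, during which $Y$ is strictly monotone. Thus $|Y(r)|$ takes no integer value more than $n$ times, and

$$\sum_{r=s+1}^{s+R}|Y(r)|\ge\sum_{i=1}^R\Bigl(\frac in-1\Bigr)\ge\frac{d^2s^2}{2n}-2s .$$

The right side of (3) is therefore at least $d^3/(8n)-M^3/s$, which proves the lemma. □

Consider a finite late run of length $d$, occupying rounds $s,\dots,s'-1$. The columns played in rounds $s-1$ and $s'-1$ have weights of opposite sign. Hence a breakpoint lies weakly between $x(s-1)$ and $x(s'-1)$, and the whole run stays within $d+1/s$ of it.

Put $\delta=M^{-5}$. Call a finite late run *short* if $d<\delta$, and *long* otherwise. A short run stays within $2\delta$ of a unique breakpoint, its *center*. Consecutive short runs have the same center.

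Over any sequence of consecutive short runs, $\Phi$ falls by at most $4M^{-19}$. Indeed, by Lemma 3, a run of length at least $M^{-20}$ does not lower $\Phi$. The other runs stay within $2M^{-20}$ of the center, so $\Phi$ changes by at most $4M^{-19}$ from the start of the first of them to the end of the last.

A long run raises $\Phi$ by at least $M^{-17}-M^{-62}$, which outweighs the loss from the short runs following it. An unfinished run loses at most $M^{-62}$. Hence, if a late run starts in round $s$,

$$\Phi(x(t))\ge\Phi(x(s))-5M^{-19}\qquad\text{for all }t\ge s.\tag{4}$$

In particular, after a long run, $\Phi(x(t))$ always exceeds its value at the start of that run by more than $M^{-18}$. The steps of $x$ are at most $M^{-65}$, so *$x$ never again crosses the starting point of a long run*.

We use only that player 1 always breaks her tie in the same way, so by symmetry we may assume $x(t)\to1$. Then all late left runs are short, and their centers form a nondecreasing sequence. We count those with a given center $\xi=e/f$, where $0<e<f\le M$.

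Let $s$ be the time at which the first of them starts, and $s'$ the time at which the last one ends. Throughout $[s,s']$ we have $|x-\xi|\le2\delta$. Let $a_-$ and $a_+$ be the values of $a(\cdot)$ immediately to the left and right of $\xi$.

By (4), $\Phi(x(t))>\Phi(\xi)-M^{-3}$ for all $t\ge s$. On its way to $1$, the path visits $[\xi+M^{-3},\xi+M^{-2}]$. This is incompatible with $a_+\le-1$, so $a_+>0$.

Consider the integer $X(t)=fP_1(t)-et=ft\,(x(t)-\xi)$. During $[s,s']$, the column played is determined by the sign of $X$, so each pair $(X,Y)$ determines the next. No pair can occur twice in $[s,s']$. Otherwise the pairs would repeat periodically forever, since the same $X$ at a later time gives an $x$ at least as close to $\xi$. This would force $x(t)\to\xi$.

In rounds $s,\dots,s'-1$, row 1 is played only when $X\le0$. For otherwise $a_+>0$ would keep the right run going beyond $\xi+2\delta$. So a left run starting at a time $t\in(s,s')$ has $X(t-1)\le0$ and $X(t)\le M$. It also has $X(t)\ge0$, as two cases show.

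- If $a_->0$, then $Y$ can have fallen in round $t-1$ only if $X(t-1)=0$.
- If $a_-<0$, a left run starting with $X(t)<0$ would continue beyond $\xi-2\delta$.

Since also $-M\le Y(t)\le0$, at most $(M+1)^2+1$ left runs have center $\xi$. There are thus at most $2M^3$ late left runs in all.

On each of them $P_1$ is constant, $P_2=P_1(1-x)/x$, and $1/(2M)\le x\le1-1/(2M)$. Hence each multiplies $P_2$ by at most $\exp(4M\delta)$. Together they multiply $P_2$ by at most $\exp(8/M)<2$. Right runs do not change $P_2$.

Finally, consider the run containing round $M^{65}$. If it lasts until round $2M^{66}$, then $x$ has passed all breakpoints. Either a strict equilibrium is now played, and we are done, or $|Y|\le2M^{67}$ falls by at least one per round until the run ends. We may therefore assume that this run ends by time $M^{68}$.

All subsequent runs are late, so $P_2\le2M^{68}$ forever. For $t\ge M^{70}$ we obtain $x(t)>1-1/(2M)$. Round $t$ then belongs to no left run, and player 2 plays his best response to row 1. □

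To decide the problem in Theorem 1, simulate $M^{70}$ rounds, storing only $P$ and $Y$, and check whether the given equilibrium is played in the last one. This takes polynomial space and completes the proof of Theorem 1. □

The simulation takes time polynomial in $M$. So unless P = PSPACE, the binary encoding in Theorem 1 cannot be replaced by a unary one.

## 4 FP in Degenerate $2\times n$ Games

By Berger's theorem, the question whether every LFP approaches equilibrium always has the answer yes for nondegenerate $2\times n$ games. Without that hypothesis no algorithm answers it.

**Theorem 2** *There is a fixed $n$ such that it is undecidable, given a $2\times n$ game with integer payoffs, whether every LFP in this game approaches equilibrium.*

*Proof* A FRACTRAN program is a list of positive rationals $\rho_1,\dots,\rho_k$. It repeatedly replaces a positive integer $w$ by $\rho_iw$, where $i$ is the smallest index for which this is an integer. It halts if there is no such index. Conway (1987) constructed a universal program. In particular, there is a fixed program for which halting on a given input $w$ is undecidable.

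Because the players move simultaneously, FP produces a shifted version of this iteration. Call a finite nonempty set $F$ of rationals *admissible* if each member exceeds $4$, is not an integer, and in lowest terms has a numerator divisible by $3$. The *orbit* of $F$ is defined by

$$N_0=2,\qquad N_{r+1}=fN_r+2,\tag{5}$$

where $f$ is the smallest member of $F$ for which $fN_r$ is an integer. The orbit ends if there is no such member.

**Lemma 4** *From an admissible set $F$ with $m$ members one can compute a $2\times(2m+4)$ game in which every LFP approaches equilibrium if and only if the orbit of $F$ is finite.*

*Proof* Take the interval game with nodes $0,\frac12,\frac23,1$ and $f/(1+f)$ for $f\in F$. Its $m+3$ proper intervals have weight $0$. Add the single point $\frac12$ with weight $2$, and the single points $f/(1+f)$ with weight $-4$. Number the single points first.

In an LFP, $Y$ then rises by $2$ in rounds with $P_1=P_2$, and falls by $4$ in rounds with $P_1=fP_2$ for some $f\in F$. Otherwise it is constant.

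Fix $y\in[-2,0)$. For an integer $N\ge2$, let $E(N)$ be the state $(P_1,P_2,Y)=(N-1,N-1,y)$. Its next three states are

$$(N-1,N,y+2),\qquad(N,N,y+2),\qquad(N+1,N,y+4).$$

If no $fN$ is an integer, row 1 is now played forever. Otherwise $P_1$ reaches $fN$ for the smallest applicable $f$, and the next state is $(fN+1,N,y)$. Row 2 is then played. Every integer of the form $f'P_2$ with $f'\in F$ is divisible by $3$, whereas $P_1=fN+1\equiv1\pmod3$. So $Y$ stays constant until the state $E(fN+2)$ is reached. The process therefore follows (5).

Suppose the orbit is infinite. Choose $P(1)=(1,0)$ and a belief $\mathbf q(1)$ with $Y(1)=-1$. The state at time $2$ is $E(2)$. On the way from $E(N_{r-1})$ to $E(N_r)$, the count $P_2$ rises from $N_{r-1}<N_r/4$ while $P_1=N_r-1$. Hence $x>\frac23$ in at least $N_r/4-1$ rounds. The columns played in these rounds are not best responses to $\frac12$.

At time $2(N_r-1)$ we have $x=\frac12$. Along these times, every limit point has $x=\frac12$ and puts probability at least $\frac18$ on columns that are not best responses to it. This LFP does not approach equilibrium.

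Now suppose the orbit is finite, and take any LFP. It suffices to show that the row is eventually constant. For then so is the column, and the beliefs converge to a pair of mutual best responses.

If $P_1=P_2$ never holds, $Y$ is nonincreasing and we are done. So let $P(1)=(\theta,1-\theta)$ with $\theta\in\{0,\frac12,1\}$. Then $P_1-P_2$ is always an integer. We use two facts.

- If row 2 is played when $x<\frac12$, it is played forever.
- If row 1 is played when $P_2\in\{0,\frac12,1,\frac32\}$, it is played forever. Indeed, $P_1=fP_2$ is impossible for $P_2=0$, and in the other cases it would make $3f$ an integer, contrary to admissibility.

For $\theta=0$, one of these facts applies in round 1. For $\theta=\frac12$, one applies in round 1 or in round 2, where $P=(\frac12,\frac32)$. For $\theta=1$, either row 1 is played forever, or $P(2)=(1,1)$ and $Y(2)<0$. If $Y(2)<-2$, the first fact applies in round 3. Otherwise the state is $E(2)$, and the process follows the finite orbit and then plays row 1 forever. □

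It remains to remove the shift in (5). We do this by an affine change of coordinates that varies from step to step.

**Lemma 5** *From a FRACTRAN program with $k$ fractions and an input $w_0$ one can compute an admissible set with $2k+2$ members whose orbit is finite if and only if the program halts on $w_0$.*

*Proof* After renaming primes, all primes occurring in the program or in $w_0$ belong to a nonempty finite set $\Pi$ of primes greater than $11$. For a positive integer $X$, let $[X]$ be its largest divisor composed of primes in $\Pi$.

Let $V$ be a positive even power of $\prod_{\pi\in\Pi}\pi$, so large that each $e_i=\rho_iV$ is an integer divisible by every $\pi\in\Pi$. Then $V\equiv1\pmod 3$. Put $Q=Vw_0e_1\cdots e_k$. If $X\equiv e\pmod Q$, where $e$ is $w_0$ or one of the $e_i$, then $[X]=e$.

By the Chinese remainder theorem and Dirichlet's theorem on primes in arithmetic progressions, we can find primes $11V<g_1<\dots<g_k$ with

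$$g_i\equiv2\ (\mathrm{mod}\ 3),\quad g_i\equiv-V\ (\mathrm{mod}\ 5),\quad g_i\equiv1\ (\mathrm{mod}\ 11),\quad g_i\equiv e_i-1\ (\mathrm{mod}\ Q).$$

Next choose an even integer $C>4g_k$ with

$$C\equiv1\ (\mathrm{mod}\ 3Q),\quad C\equiv V\ (\mathrm{mod}\ 5),\quad C\equiv6\ (\mathrm{mod}\ 11),\quad C\equiv-11V\ (\mathrm{mod}\ g_1\cdots g_k).$$

Put $R=55g_1\cdots g_k$. Then $C$ is prime to $QR$, and for all $i$,

$$5\mid C+g_i,\qquad 11\mid C+5,\qquad g_i\mid C+11V,\tag{6}$$

$$[C+g_i]=e_i,\qquad[C+5]=[C+11V]=1.\tag{7}$$

Call the numbers $11V,g_1,\dots,g_k,5$ *labels*, and call $11,g_1,\dots,g_k,5$ their respective *key primes*. Draw the $2k+1$ arrows

$$11V\to g_i,\qquad g_i\to5,\qquad5\to11V.$$

To an arrow $g\to g'$ attach the fraction $f=(C+g')/g$. It is chosen so that

$$C(fN+2)+2g'=f\cdot(CN+2g).\tag{8}$$

Thus a step of (5) along an arrow multiplies $W=CN+2g$ by $f$. Since $C$ is prime to $g$, the number $fN$ is an integer exactly when $fW$ is.

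Each of these fractions exceeds $4$ and has odd numerator and denominator. All labels are congruent to $2$ modulo $3$, so $3$ divides the numerator but not the denominator. The key prime of $g$ remains in the denominator in lowest terms, because

$$C+g_i\equiv7\ (\mathrm{mod}\ 11),\qquad C+5\equiv5-11V\not\equiv0\ (\mathrm{mod}\ g_i),\qquad C+11V\equiv2V\not\equiv0\ (\mathrm{mod}\ 5).$$

In particular, the fractions are distinct and are not integers.

If $R\mid CN+2g$, then a key prime divides $N$ exactly when it divides $g$. In that case only arrows leaving $g$ can apply to $N$.

Say that $N$ *codes* $w$ if $W=CN+22V$ satisfies $R^2\mid W$ and $[W]=w$. For such an $N$, only the arrows $11V\to g_i$ can apply. By (7), the $i$th applies exactly when $V\mid e_iw$, that is, when $\rho_iw$ is an integer. Their fractions increase with $i$. So (5) ends if the program halts at $w$, and otherwise it selects the same index $i$ as the program.

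In the latter case, (6) and (8) show that the new $W$, at label $g_i$, is divisible by $5R^2/11$. Hence $g_i\to5$ is the only applicable arrow, and it produces a $W$ divisible by $5R^2/g_i$. Then $5\to11V$ is the only applicable arrow, and it produces a $W$ divisible by $R^2$. By (7), the number reached after these three steps codes $\rho_iw$.

Finally, use the Chinese remainder theorem to choose an odd $N_1>10$ with

$$N_1\equiv2\ (\mathrm{mod}\ 3),\qquad CN_1+22V\equiv0\ (\mathrm{mod}\ R^2),\qquad CN_1+22V\equiv w_0\ (\mathrm{mod}\ Q).$$

Let $F$ consist of the $2k+1$ fractions above together with $(N_1-2)/2$. This set is admissible. Only the last fraction applies to $N_0=2$, and it leads to $N_1$, which codes $w_0$. All later terms are odd, so that fraction never applies again. The orbit is therefore finite exactly when the program halts. □

Apply Lemmas 5 and 4 to a universal program with $k$ fractions. This reduces its halting problem to the question in Theorem 2 with $n=4k+8$. □
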